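# On the continuum limit of the game $p$-Laplacian on translation-invariant graphs for $1\le p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $1\le p<2$, the game $p$-Laplacian on graphs of Elmoataz, Desquesnes and Toutain combines a mean and a median. Its interpretation as a differential operator rests on expansions of the continuous median. We show how far this interpretation holds. Take a planar grid of mesh $h$, unit weights, and a symmetric convex window of radius $R$ pixels without its centre, with $R\to\infty$ and $hR\to0$. If $hR^3\to0$, the iterated operator converges to a diffusion whose curvature term is exactly $9/\pi^2$ times the predicted one. The predicted limit holds for all data only when $hR^3\to\infty$. We then consider, in dimension $d\ge3$, translation-invariant weighted graphs of range $\varepsilon$ whose mean is consistent with the Laplacian at that scale. For $1<p<2$ and any $q\ne2$, such graphs need at least a constant times $1/\varepsilon$ neighbours per vertex to approximate $q$-harmonic functions. For $1<q<2$ this bound is sharp up to a logarithm.

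**Key words:** Game $p$-Laplacian, median filter, curvature motion, visible lattice points, viscosity solutions

## 1 Introduction

### 1.1 Introduction and motivations

Means and medians are basic tools of image processing, and both approximate differential operators on small neighbourhoods. The continuous median generates curvature motion [7, 9]; see [11] for recent results. Combinations of the mean and the median generate the game $p$-Laplacian for $1\le p\le2$ [17].

Elmoataz, Desquesnes and Toutain [4] carried this combination over to weighted graphs and applied it to segmentation, clustering and inpainting. Their median is taken over the neighbours of a vertex, and it averages the two middle values when the degree is even. They relate it to the continuous operator formally, through the expansion in [17].

Rigorous limits for discrete medians are known in several settings. Oberman [15] gave a convergent planar scheme whose neighbours lie near a circle. For nearest neighbours, Chatterjee and Souganidis [3] and Morfe and Souganidis [14] obtained an anisotropic equation with discontinuous coefficients, because the median selects the direction in which the function varies least. Misiats and Yip [13] studied pinning and anisotropy for thresholding on a grid. Laux and Ullrich [12] recovered the continuous limit on sufficiently dense random clouds, and mentioned lattices as a further question.

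In this paper, we study the operator of [4] on growing windows. Our first result concerns planar grids with unit weights and symmetric convex windows. When $R\to\infty$ and $hR^3\to0$, the scheme is not pointwise consistent. Nevertheless it converges, and the constant $1/3$ of the continuous median is replaced by $3/\pi^2$. The reason is that each lattice point visible from the centre makes asymptotically the same contribution. We also show that the condition on $hR^3$ cannot be weakened.

Our second result is a lower bound in dimension $d\ge3$. For $p\ge2$, it is enough that the directions of the neighbours become dense, however slowly [16]. For $p<2$, we show that a translation-invariant graph of range $\varepsilon$ with a consistent mean needs order $1/\varepsilon$ neighbours, whatever its weights. With fewer, the median disappears from the limit on certain cylindrical data. A random construction matches the bound up to a logarithm.

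To our knowledge, the constant $3/\pi^2$ and this lower bound are new. The proofs use the monotone scheme method [1, 2], the idea of perturbed test functions [5], and the Farey dissection of the circle [8, Chapter III].

### 1.2 Game $p$-Laplacian and the continuous median

Where $\nabla u\neq0$, put $\nu=\nabla u/|\nabla u|$. The game $q$-Laplacian is given by
$$\Delta_1^Nu=\Delta u-D^2u\,\nu\cdot\nu,\qquad q\,\Delta_q^Nu=(q-1)\Delta u+(2-q)\Delta_1^Nu. \tag{1.1}$$
In the plane, $\Delta_1^Nu=D^2u\,\tau\cdot\tau$, where $\tau=\nu^\perp$ is tangent to the level line. The continuous median over a disc satisfies [7]
$$\operatorname*{median}_{B(x,\varepsilon)}u-u(x)=\frac{\varepsilon^2}{2}\cdot\frac13\,\Delta_1^Nu(x)+o(\varepsilon^2). \tag{1.2}$$

### 1.3 Paper organization

Section 2 defines the operators and gives a convergence criterion. Section 3 treats planar grids. Section 4 treats higher dimensions, and Section 5 concludes.

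## 2 Partial difference equations on translation-invariant graphs

### 2.1 Notations

Fix $1\le p<2$ and put $\alpha=(2-p)/p$ and $\beta=2(p-1)/p$, so that $\alpha+\beta=1$.

A *stencil* of range $\varepsilon$ is a list $z_1,\dots,z_m\in\mathbb R^d$ with $|z_i|\le\varepsilon$, together with weights $w_i\in(0,1]$. Each $x\in\mathbb R^d$ is joined to its $N=2m$ neighbours $x\pm z_i$. If all $z_i$ lie in $h\mathbb Z^d$, this graph is a disjoint union of copies of a grid graph. We allow zero and repeated vectors, since they arise by projection.

We call the $N$ numbers $\sqrt{w_i}\,(f(x\pm z_i)-f(x))$ the *votes* of $f$ at $x$. The normalized operators of [4] are
$$\begin{aligned}
\Delta_{w,1}f(x)&=\text{the average of the two middle votes},\\
\Delta_{w,2}f(x)&=\frac{\sum_iw_i\,(f(x+z_i)+f(x-z_i)-2f(x))}{2\sum_iw_i},\\
\Delta_{w,p}&=\alpha\Delta_{w,1}+\beta\Delta_{w,2},\qquad \mathrm{NLA}(f)=f+\Delta_{w,p}f.
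\end{aligned}$$

We consider sequences of stencils, indexed by $n$, with $\varepsilon\to0$. The index is often omitted, and $o(1)$ refers to $n\to\infty$. We write
$$L=\frac{2}{\varepsilon^2}\Delta_{w,p},\qquad \Sigma_n=\frac{\sum_iw_i\,z_i\otimes z_i}{\varepsilon^2\sum_iw_i}.$$
If $\Sigma_n\to\Sigma$, then $2\varepsilon^{-2}\Delta_{w,2}\varphi\to\operatorname{tr}(\Sigma D^2\varphi)$ locally uniformly for smooth $\varphi$.

We study the two problems considered in [4]. The first is the iteration
$$u_n(\cdot,t)=\mathrm{NLA}^{\lfloor 2t/\varepsilon^2\rfloor}(u_0), \tag{2.1}$$
where $u_0$ belongs to the space $BUC$ of bounded uniformly continuous functions. The second, for $p>1$, is the Dirichlet problem
$$\Delta_{w,p}f_n=0\ \text{ in }\Omega,\qquad f_n=g\ \text{ outside }\Omega. \tag{2.2}$$
Here $\Omega$ is a bounded $C^2$ domain, $g\in C(\mathbb R^d)$, and $f_n$ is bounded on $\Omega$. Only the values of $g$ on the *collar* $\{x\notin\Omega:\operatorname{dist}(x,\Omega)\le\varepsilon\}$ matter.

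### 2.2 Elementary properties

The map NLA preserves order, because $w_i\le1$. It is odd, and it commutes with translations and with the addition of constants. Hence it is non-expansive in the supremum norm.

**Lemma 1** *(i) If $K\ge0$ and $D^2\varphi\le KI$ on $B(x,\varepsilon)$, then $2\varepsilon^{-2}\Delta_{w,1}\varphi(x)\le K$ and $L\varphi(x)\le K$.*

*(ii) Let $p>1$ and suppose that some $z_i\ne0$. If $f,f'$ are bounded on $\Omega$ and its collar, $Lf\ge0\ge Lf'$ in $\Omega$, and $f\le f'$ on the collar, then $f\le f'$ in $\Omega$. Problem (2.2) has a unique solution.*

**Proof** (i) Write $\varphi(x\pm z_i)-\varphi(x)=\pm a_i+s_i$. Then $s_i\le K\varepsilon^2/2$, and the numbers $\pm\sqrt{w_i}\,a_i$ have median zero. Both bounds follow.

(ii) Suppose that $S=\sup_\Omega(f-f')>0$, and put $D=S-f+f'\ge0$. Then $D(x)\ge cD(x+z_i)$ in $\Omega$, where $c=\beta w_i/(2\sum_jw_j)$. The sequence $x,x+z_i,x+2z_i,\dots$ reaches the collar in at most $l$ steps, with $l$ independent of $x$. So $D\ge c^lS$ in $\Omega$, which contradicts the definition of $S$.

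For existence, start from the infimum of $g$ over the collar and iterate NLA in $\Omega$. The iterates are bounded and increase to a solution. □

### 2.3 Weak consistency and convergence

Let $\Sigma$ be positive semidefinite, and let $\gamma\ge0$ be continuous and even on the unit sphere. Define
$$F(\xi,A)=\beta\operatorname{tr}(\Sigma A)+\alpha\gamma(\nu)(\operatorname{tr}A-A\nu\cdot\nu),\qquad \nu=\xi/|\xi|. \tag{2.3}$$
We use two known results.

- The equation $u_t=F(\nabla u,D^2u)$, understood through the semicontinuous envelopes of $F$ at $\xi=0$, has at most one viscosity solution in $BUC(\mathbb R^d\times[0,T])$ with given initial values [6]. See also [14, Theorem 1 and Proposition 1].
- For $\Delta_q^Nu=0$ with $1<q<\infty$, viscosity sub- and supersolutions may be defined using only test functions with non-zero gradient. They satisfy the comparison principle on bounded domains, and the solutions are the $q$-harmonic functions [10].

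**Definition** A sequence of stencils is *weakly consistent* with $F$ if $\Sigma_n\to\Sigma$ and the following holds. For every smooth $\varphi$ with $\varphi(0)=0$ and $\nabla\varphi(0)\ne0$, and every $\eta>0$, there are $r>0$ and equi-Lipschitz functions $\varphi_n$ on $B_{2r}$ such that $\varphi_n(0)=0$ and, uniformly on $\overline B_r$ for large $n$,
$$\varphi_n\ge\varphi-o(1),\qquad L\varphi_n\le F(\nabla\varphi(0),D^2\varphi(0))+\eta.$$

**Proposition 1** *Assume weak consistency with $F$.*

*(i) For every $u_0\in BUC$, the functions $u_n$ converge locally uniformly to the solution of $u_t=F(\nabla u,D^2u)$ with $u(\cdot,0)=u_0$.*

*(ii) Suppose that $p>1$, that $\Sigma=\sigma I$ with $\sigma>0$, and that $\gamma$ is constant. Then $f_n$ converges uniformly to the $q$-harmonic function with boundary values $g$, where*
$$\frac{2-q}{q-1}=\frac{\alpha\gamma}{\beta\sigma}. \tag{2.4}$$

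**Proof** (i) The iteration preserves the modulus of continuity of $u_0$. For smooth $\tilde u$, Lemma 1 and non-expansiveness give
$$\|u_n(t)-u_n(t')\|_\infty\le2\|u_0-\tilde u\|_\infty+\|D^2\tilde u\|_\infty(|t-t'|+\varepsilon^2). \tag{2.5}$$
So every subsequence has a further subsequence converging locally uniformly to some $u\in BUC$ with initial value $u_0$. By oddness and uniqueness, it is enough to show that $u$ is a subsolution.

Let $\Phi$ be smooth, and let $u-\Phi$ have a strict local maximum at $(0,t_0)$, with $t_0>0$ and $\Phi(0,t_0)=0$. Write $(c,\xi,A)=(\Phi_t,\nabla\Phi,D^2\Phi)(0,t_0)$. Put
$$\varphi(x)=\Phi(x,t_0)+\eta|x|^2,\qquad\chi(t)=c(t-t_0)+C(t-t_0)^2.$$
For large $C$, the function $u-\varphi-\chi$ also has a strict local maximum at $(0,t_0)$.

Suppose first that $\xi\ne0$, and take $\varphi_n$ from the definition. Let $\delta=\varepsilon^2/2$. Maximize $u_n-\varphi_n-\chi$ over a small closed neighbourhood of $(0,t_0)$, with times restricted to $\delta\mathbb N$. Since $\varphi_n\ge\varphi-o(1)$ and $\varphi_n(0)=0$, the maximum points $(x_n,t_n)$ tend to $(0,t_0)$. Monotonicity gives
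$$\chi(t_n)-\chi(t_n-\delta)\le\delta L\varphi_n(x_n).$$
Letting $n\to\infty$ and then $\eta\to0$ gives $c\le F(\xi,A)$.

If $\xi=0$ and $A=0$, the same argument with $\varphi_n=\varphi$ and Lemma 1 gives $c\le0$.

For $\xi=0$ and general $A$, we use the argument of [1]. Take local maximum points $(x_j,y_j,t_j)\to(0,0,t_0)$ of $u(x,t)-\Phi(y,t)-j|x-y|^4$. If $x_j\ne y_j$, then $\nabla\Phi(y_j,t_j)\ne0$. The first case, applied to a translate of $\Phi$, gives $\Phi_t\le F(\nabla\Phi,D^2\Phi)$ at $(y_j,t_j)$. If $x_j=y_j$, the second case gives $\Phi_t\le0$ there, and maximality in $y$ gives $D^2\Phi\ge0$. Either alternative yields $c\le F^*(0,A)$ in the limit.

(ii) Let $\overline f$ and $\underline f$ be the upper and lower half-relaxed limits of $f_n$. Repeat the first case above without time, using points where $f_n-\varphi_n$ is within $\varepsilon^3$ of its supremum. This shows that $\overline f$ is a subsolution and $\underline f$ a supersolution of $F=0$ for test functions with non-zero gradient. By (1.1) and (2.4), $F$ is a positive multiple of $\Delta_q^N$.

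Fix $y\in\partial\Omega$ and an exterior ball $B(y',r)$ whose closure meets $\overline\Omega$ only at $y$. Put $v(x)=r^{-l}-|x-y'|^{-l}$. For a large fixed $l$, Lemma 1(i) gives
$$Lv\le l|x-y'|^{-l-2}\big(\alpha-\beta\sigma(l+2-d)\big)+o(1)<0\quad\text{in }\Omega.$$
Given $\eta>0$, there is $C$ such that $|g-g(y)|\le\eta+Cv$ on the collar for large $n$. Lemma 1(ii) extends this bound to $f_n$ in $\Omega$. Hence $\overline f=\underline f=g$ on $\partial\Omega$, and the comparison principle concludes the proof. □

## 3 Game $p$-Laplacian on planar grids

In this section $d=2$. We label directions by the tangent $\tau=\nu^\perp$ and regard $\gamma$ as a function of $\tau$.

### 3.1 Averaging over directions

On a grid, the coefficient of the median oscillates rapidly with $\tau$. The next result shows that only its weak limit matters, provided that the oscillation is slower than the scale $\varepsilon$.

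**Proposition 2** *Suppose that $\Sigma_n\to\Sigma$, and that for each $n$ there are disjoint open arcs $I_1,\dots,I_J$ of the unit circle and numbers $b_j\in[0,1]$ with the following properties.*

- *(H1) $\max_{|\nu|=1}\min_i|\nu\cdot z_i|=o(\varepsilon)$.*
- *(H2) $\varepsilon J\to0$, the complement of the arcs has length $o(1)$, and $\sum_jb_j\mathbf 1_{I_j}\to\gamma$ weakly-$\ast$.*
- *(H3) For each $K\geq1$,*
$$2\varepsilon^{-2}\Delta_{w,1}P(0)=b_j\,B\tau\cdot\tau+o(1),$$
*uniformly over $j$ and over $P(x)=\zeta\cdot x+\frac12Bx\cdot x$ with $K^{-1}\le|\zeta|\le K$, $\|B\|\le K$ and $\tau=\zeta^\perp/|\zeta|\in I_j$.*

*Then the sequence is weakly consistent with (2.3).*

**Proof** *Step 1: reduction to one variable.* Let $\xi=\nabla\varphi(0)$ and $\tau_0=\xi^\perp/|\xi|$. Choose $A>D^2\varphi(0)$, arbitrarily close to $D^2\varphi(0)$, with $a=A\tau_0\cdot\tau_0\ne0$. Put $k=A\tau_0/a$, so that $k\cdot\tau_0=1$. The symmetric matrix $A-a\,k\otimes k$ annihilates $\tau_0$. Hence
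$$A=a\,k\otimes k+\mu\,\xi\otimes\xi$$
for some $\mu$. With $\psi(s)=s+\mu s^2/2$, the function
$$\varphi_0(x)=\psi\big(\xi\cdot x+\tfrac a2(k\cdot x)^2\big)$$
has gradient $\xi$ and Hessian $A$ at the origin. So $\varphi_0\ge\varphi$ nearby, and it suffices to treat $\varphi_0$. Since $L$ and $F$ are odd, we may assume $a>0$, provided that we construct approximations from both sides.

Set $E=\beta\,\Sigma k\cdot k$ and $M=E+\alpha\gamma(\tau_0)$. Then
$$F(\xi,A)=aM+\beta\mu\,\Sigma\xi\cdot\xi. \tag{3.1}$$
Fix $\eta\in(0,1)$ and put $K=a(M+2\eta)/\eta\ge2a$. Let $\theta>0$ be small and $r=\theta/(4K|k|)$. Constants below are independent of $\theta$ and $n$.

We will take $\varphi_n=\psi(\phi_n)$, where $\phi_n(x)=\xi\cdot x+G_n(k\cdot x)$, $G_n(0)=0$ and $|G_n'|\le\theta$. We construct one sequence for each of the following properties, for $x\in\overline B_r$ and $s=k\cdot x$:
$$G_n(s)\ge\tfrac a2s^2-o(1),\qquad L\phi_n(x)\le a(M+2\eta)+C\theta+o(1), \tag{3.2}$$
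$$G_n(s)\le\tfrac a2s^2+o(1),\qquad L\phi_n(x)\ge a(M-2\eta)-C\theta-o(1). \tag{3.3}$$

*Step 2: composition with $\psi$.* An increment $D=\phi_n(x\pm z_i)-\phi_n(x)$ equals $\pm\xi\cdot z_i+O(\theta\varepsilon)$. The corresponding increment of $\varphi_n$ is $\Theta D+\mu D^2/2$, where $\Theta=1+\mu\phi_n(x)=1+O(\theta)$.

Thus a vote $y$ of $\phi_n$ becomes a vote between $\Theta y-C\varepsilon|y|$ and $\Theta y+C\varepsilon|y|$. Both bounds increase with $y$, so they also apply to order statistics. By (H1), the two middle votes of $\phi_n$ are $O(\theta\varepsilon)+o(\varepsilon)$. Computing the mean directly, we obtain
$$L\varphi_n=\Theta\,L\phi_n+\beta\mu\,\Sigma\xi\cdot\xi+O(\theta)+o(1).$$
The function $\psi$ is increasing near zero. By (3.1), it therefore suffices to prove (3.2) and (3.3), and then to choose $\eta$ and $\theta$ small, in that order.

*Step 3: intervals of slopes.* For $|t|<\theta$, the direction $\tau(t)$ of $(\xi+tk)^\perp$ moves smoothly with non-zero speed. The arcs therefore pull back to at most $J+1$ open intervals $T_j\subset(-\theta,\theta)$, which inherit the numbers $b_j$. Let $T_j'$ be the closed interval obtained by removing a length $3K|k|\varepsilon$ from each end of $T_j$. Discard it if no interior remains.

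Put $\ell_j=E+\alpha b_j$. By (H2), the $T_j'$ cover $[-\theta,\theta]$ up to length $o(1)$, and
$$\sum_j\ell_j\mathbf 1_{T_j'}\rightharpoonup E+\alpha\gamma(\tau(t))\in[M-\eta,M+\eta] \tag{3.4}$$
for small $\theta$. If $G$ is a quadratic polynomial with $G''=c\in[0,K]$ and $G'(k\cdot x)\in T_j$, then (H3) and $k\cdot\tau(t)=1+O(\theta)$ give
$$L\big[\xi\cdot x+G(k\cdot x)\big]=c\,\ell_j+O(\theta)+o(1)\quad\text{at }x. \tag{3.5}$$

We now prescribe $S''\ge0$, take $S(0)=S'(0)=0$, and set
$$G_n(s)=\max_{|t|\le\theta}\,(st-S(t)).$$
Then $G_n(0)=0$ and $|G_n'|\le\theta$. For $x\in\overline B_r$, write $s_0=k\cdot x$ and $Y=[s_0-|k|\varepsilon,\,s_0+|k|\varepsilon]$. The value $L\phi_n(x)$ depends only on $G_n|_Y$.

*Step 4: proof of (3.2).* Put
$$c_j=\frac{a(M+2\eta)}{\ell_j+\eta},\qquad c_*=\frac{a\eta}{E+2+|k|^2},$$
so that $c_*\le c_j\le K$. Take $S''=1/c_j$ on $T_j'$ and $S''=1/c_*$ elsewhere. By (3.4), $S(t)\le t^2/(2a)+o(1)$. Hence $G_n(s)\ge as^2/2-o(1)$ for $|s|\le\theta/a$.

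On $|s|\le\theta/K$, the function $G_n'$ is the inverse of $S'$, and $G_n''\le K$. So $G_n'(Y)$ is an interval of length at most $2K|k|\varepsilon$.

If this interval meets some $T_j'$, it lies in $T_j$, and $G_n''\le c_j$ on $Y$. Then $G_n$ lies below its tangent parabola at $s_0$ with second derivative $c_j$. Monotonicity and (3.5) give (3.2). Otherwise $G_n''=c_*$ on $Y$, and Lemma 1 gives $L\phi_n(x)\le c_*|k|^2\le a\eta$.

*Step 5: proof of (3.3).* If $M\le2\eta$, take $G_n=0$. Otherwise keep only the intervals with $\ell_j\ge\eta$, and put $c_j=a(M-2\eta)/\ell_j\le K$. Take $S''=1/c_j$ on the retained $T_j'$ and $S''=0$ elsewhere. The function $G_n$ then has corners that skip all other slopes.

We have
$$S''\ge\frac{\sum_j\ell_j\mathbf 1_{T_j'}-\eta}{a(M-2\eta)},$$
where the sum runs over all the intervals. By (3.4), $S(t)\ge t^2/(2a)-o(1)$, so $G_n(s)\le as^2/2+o(1)$.

Also $\pm S'(\pm\theta)\ge\theta/a-o(1)$. Hence $s_0=S'(t_0)$ for some $t_0$ in a retained $T_j'$. For $s\in Y$, the slope $t=t_0+c_j(s-s_0)$ belongs to $T_j$, and $S''\le1/c_j$ on $T_j$. Inserting this $t$ in the definition of $G_n$ gives
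$$G_n(s)\ge G_n(s_0)+t_0(s-s_0)+\tfrac{c_j}{2}(s-s_0)^2.$$
Monotonicity and (3.5) give (3.3). □

### 3.2 The median on a narrow window

Let $W=-W$ be a compact convex set with $B_{c_0}\subset W\subset\overline B_1$ for some $c_0>0$. Discs and squares are examples. Put
$$\rho(\tau)=\max\{r:r\tau\in W\},\qquad\Sigma_W=\frac1{|W|}\int_Wz\otimes z\,dz.$$
The *window graph* joins $x$ to $x+hv$, with weight $1$, for every $v\in(RW\cap\mathbb Z^2)\setminus\{0\}$. We assume $R\to\infty$ and $\varepsilon=hR\to0$, and we put
$$\lambda=hR^3=\varepsilon R^2.$$
Clearly $\Sigma_n\to\Sigma_W$. Condition (H1) holds because the stencil contains a vector of length $h=o(\varepsilon)$.

**Lemma 2** *If $\lambda\to0$, then (H2) and (H3) hold with $\gamma=3\rho^2/\pi^2$.*

**Proof** Call $v\in\mathbb Z^2$ *visible* if its coordinates are coprime. Order the visible points of $RW$ by argument, and let $v,v'$ be consecutive. Their angle tends to zero uniformly. The triangle with vertices $0,v,v'$ contains no other lattice point, so $|\det(v,v')|=1$.

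No lattice point of $RW$ has a direction strictly between $v$ and $v'$. It follows that $|v+v'|\ge c_0R$, and that every lattice point of $RW$ has the form $z=iv+lv'$ with integers satisfying $il\le0$.

Cut the arc from $v$ to $v'$ at the direction of $v+v'$. Assign $b=|v|^2/R^2$ to the part next to $v$, and $b=|v'|^2/R^2$ to the other part. Remove an angle $\omega=\varepsilon\lambda^{-1/2}$ from both ends of each part. The remaining open arcs are the $I_j$. There are $O(R^2)$ of them, so $\varepsilon J=O(\lambda)$, and the removed length is $O(R^2\omega)=O(\sqrt\lambda)$.

*Proof of (H3).* Let $\tau$ lie in the remaining arc between $v$ and $v+v'$, and let $\nu=\zeta/|\zeta|$. The numbers $\nu\cdot v$ and $\nu\cdot v'$ have opposite signs. Therefore
$$|\nu\cdot z|=|i||\nu\cdot v|+|l||\nu\cdot v'|,$$
while
$$|\nu\cdot v|\ge|v|\sin\omega,\qquad|\nu\cdot v'|-|\nu\cdot v|=|\nu\cdot(v+v')|\ge c_0R\sin\omega.$$
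Treating $l\ne0$ and $l=0$ separately, we obtain, for $z\ne0,\pm v$,
$$|\nu\cdot z|-|\nu\cdot v|\ge\tfrac{c_0}{2}\max(|z|,|v|)\sin\omega.$$
The quadratic parts of $P(\pm hz)$ and $P(\pm hv)$ differ by at most $K\varepsilon h\max(|z|,|v|)$. Since $\omega/\varepsilon\to\infty$, the linear parts dominate. Thus one vote of the pair $\pm z$ lies above both votes of $\pm v$, and the other lies below both.

The middle votes are therefore those of $\pm v$, and
$$\Delta_{w,1}P(0)=\tfrac{h^2}{2}Bv\cdot v.$$
The angle between $v$ and $\tau$ tends to zero uniformly, which proves (H3).

*The weak limit.* The sine of the angle between $v$ and $v+v'$ is $1/(|v||v+v'|)$, and similarly for $v'$. Before the ends are removed, the integral of $b$ over the arc from $v$ to $v'$ is therefore
$$\frac{1+o(1)}{R^2}\left(\frac{|v|^2}{|v||v+v'|}+\frac{|v'|^2}{|v'||v+v'|}\right)=\frac{1+o(1)}{R^2}, \tag{3.6}$$
uniformly over consecutive pairs.

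Let $I$ be a fixed arc shorter than $\pi$. The corresponding sector of $W$ is convex and has area $\frac12\int_I\rho^2$. By Möbius inversion, its dilate by $R$ contains
$$\frac6{\pi^2}\cdot\frac{R^2}2\int_I\rho^2+O(R\log R)$$
visible points. Hence $\int_Ib\to\frac3{\pi^2}\int_I\rho^2$. Since $0\le b\le1$, this gives (H2). □

### 3.3 The median on a wide window

**Lemma 3** *If $\lambda\to\infty$, then (H2) and (H3) hold with $\gamma=\rho^2/3$.*

**Proof** For each $z\in\mathbb Z^2$ with $0<|z|\le2R\lambda^{-3/4}$, remove the directions for which $|z\cdot\nu|\le\lambda^{1/4}/R$. This removes $O(R^2\lambda^{-3/2})=o(1/\varepsilon)$ arcs, of total length $O(\lambda^{-1/2})$. Cut the rest at $\lceil\varepsilon^{-1/2}\rceil$ equally spaced points of the circle. On each resulting arc, let $b_j$ be one of the values of $\rho^2/3$ there. Then (H2) holds.

For a remaining direction, use the coordinates $s=z\cdot\tau/R$ and $y=Rz\cdot\nu/\lambda$, so that $hz=\varepsilon s\tau+\varepsilon^2y\nu$. In these coordinates the lattice has covolume $1/\lambda$. Since $\lambda^{1/4}/R\to0$, the removal ensures that it has no non-zero point with $|s|,|y|\le\lambda^{-3/4}$. The lengths of a reduced basis have product at most $2/(\sqrt3\lambda)$. So the lattice has a fundamental cell of diameter $O(\lambda^{-1/4})$.

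Fix $|c|\le K$ and sum $\operatorname{sign}(P(hz)-c\varepsilon^2)$ over the window. Points with $|y|>2K^2$ cancel in opposite pairs. For the other points,
$$\varepsilon^{-2}P(hz)=|\zeta|y+\tfrac12(B\tau\cdot\tau)s^2+O(\varepsilon),$$
and the window is described by $|s|\le\rho(\tau)$ up to an error $O(\varepsilon)$. Counting by fundamental cells, the sum divided by $\lambda$ equals, up to a uniform $o(1)$,
$$\int_{-\rho}^{\rho}\int_{-2K^2}^{2K^2}\operatorname{sign}\big(|\zeta|y+\tfrac12(B\tau\cdot\tau)s^2-c\big)\,dy\,ds=\frac{4\rho}{|\zeta|}\Big(\frac{\rho^2}6B\tau\cdot\tau-c\Big).$$
Thus the median is $\varepsilon^2(\rho^2B\tau\cdot\tau/6+o(1))$, which is (H3). □

### 3.4 Study of the continuum limit

For a constant $\kappa\ge0$, consider
$$u_t=\beta\operatorname{tr}(\Sigma_WD^2u)+\alpha\,\kappa\,\rho(\tau)^2\Delta_1^Nu,\qquad u(\cdot,0)=u_0. \tag{3.7}$$
The continuous median corresponds to $\kappa=1/3$, as in (1.2).

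**Theorem 1** *Let $1\le p<2$, and consider the planar window graphs with $R\to\infty$ and $hR\to0$.*

*(a) If $hR^3\to0$, then for every $u_0\in BUC$ the iteration (2.1) converges locally uniformly to the solution of (3.7) with $\kappa=3/\pi^2$.*

*(b) If $hR^3\to\infty$, the same holds with $\kappa=1/3$.*

*(c) If $hR^3$ tends neither to $0$ nor to $\infty$, there is no $\kappa$ for which this convergence holds for every $u_0\in BUC$.*

*(d) Let $p>1$ and let $W$ be the unit disc. In cases (a) and (b), the solutions of (2.2) converge uniformly to the $q$-harmonic extension of $g$, where*
$$\frac{2-q}{q-1}=\frac6{\pi^2}\cdot\frac{2-p}{p-1}\ \text{ in case (a)},\qquad\frac{2-q}{q-1}=\frac23\cdot\frac{2-p}{p-1}\ \text{ in case (b)}.$$

**Proof of Theorem 1** Parts (a), (b) and (d) follow from Lemmas 2 and 3 and Propositions 1 and 2. For the disc, $\rho=1$ and $\Sigma_W=I/4$.

For (c), fix a smooth compactly supported $u_0$ with $\nabla u_0(0)\ne0$ and $\Delta_1^Nu_0(0)\ne0$. We first check that its limits in (a) and (b) differ. Each limit satisfies $|u-u_0|\le Ct$ by (2.5). Let $F_0$ be the right-hand side of (3.7), evaluated on $u_0$ at the origin. On a small ball and for short times, the functions
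$$u_0+tF_0\pm\eta(|x|^2+C't)$$
are strict classical super- and subsolutions, and they bound $u$ on the parabolic boundary. Hence $u_t(0,0)=F_0$, which depends on $\kappa$.

Now suppose that convergence holds for all data with one value of $\kappa$. Then $h_nR_n^3$ cannot have both $0$ and $\infty$ as limit points. Under the hypothesis of (c), we may therefore assume that it tends to a finite positive limit.

Both (2.1) and (3.7) respect parabolic rescaling. So, for each fixed $s>0$, the iteration with parameters $(sh_n,R_n)$ and datum $u_0$ converges to the same solution $u$. Take $s=1/j$ and $n=n_j$ sufficiently large. Along this diagonal sequence, (a) identifies $u$ with the solution for $3/\pi^2$. With $s=j$ instead, (b) identifies $u$ with the solution for $1/3$. This is a contradiction. □

**Remark 1** For $p=1$ and a disc, both limits are curve shortening flows. In the limiting flow, a smooth simple closed level line loses an area $\frac3\pi\varepsilon^2$ per iteration in case (a). The continuous median gives $\frac\pi3\varepsilon^2$.

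### 3.5 Stencils with zero votes

**Lemma 4** *Suppose that each planar stencil contains a zero vector, that $\Sigma_n\to\Sigma$, and that the number $N'$ of distinct vectors $\pm z_i$ satisfies $\varepsilon N'\to0$. Then, for arbitrary weights, the sequence is weakly consistent with (2.3) for $\gamma=0$.*

**Proof** Condition (H1) is immediate. Put $\omega=\varepsilon(\varepsilon N')^{-1/2}$, and remove all directions $\tau$ within an angle $\omega$ of a non-zero $\pm z_i$. Set $b_j=0$ on the remaining arcs. Then (H2) holds.

On these arcs, for large $n$ and every $z_i\ne0$,
$$|\zeta\cdot z_i|\ge K^{-1}|z_i|\sin\omega>\tfrac12K\varepsilon|z_i|\ge\tfrac12|Bz_i\cdot z_i|.$$
Each non-zero pair thus gives one positive and one negative vote. There are at least two zero votes, so the median is zero. This proves (H3), and Proposition 2 applies. □

**Remark 2** Theorem 1(a) depends on the convention of [4]. Suppose that the centre pixel is added to the window. Listing every vote twice changes neither the mean nor the median, and Lemma 4 then applies when $hR^3\to0$. This one extra pixel removes the whole curvature term.

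## 4 The number of neighbours in dimension three and higher

In dimension $d\ge3$, zero votes cannot be avoided. A function may be constant along one edge direction and still have curved level sets.

### 4.1 A lower bound

**Theorem 2** *Let $d\ge3$ and $1\le p<2$. Consider stencils with arbitrary weights such that $\varepsilon\to0$ and $\Sigma_n\to\sigma I$, where $\sigma>0$.*

*(a) Let $\Pi_n:\mathbb R^d\to\mathbb R^2$ be linear maps with orthonormal rows. Suppose that $\Pi_nz_i=0$ for some $i$ and that $\varepsilon\,\#\{\pm\Pi_nz_i\}\to0$. For $U_0\in BUC(\mathbb R^2)$, the iteration started from $U_0\circ\Pi_n$ equals $U_n\circ\Pi_n$, where $U_n$ converges locally uniformly to the solution of*
$$U_t=\beta\sigma\Delta U,\qquad U(\cdot,0)=U_0.$$

*(b) Let $p>1$ and $q\in(1,\infty)\setminus\{2\}$. If, on some domain $\Omega$, the solutions of (2.2) converge to the $q$-harmonic extension of $g$ for every quadratic polynomial $g$, then $\liminf N\varepsilon>0$.*

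*(c) Let $p=1$ and $\kappa>0$. If (2.1) converges to the solution of $u_t=\kappa\Delta_1^Nu$ for every $u_0\in BUC$, then $\liminf N\varepsilon>0$.*

**Proof of Theorem 2** (a) On functions of $\Pi_nx$, the operator acts as the planar operator with vectors $\Pi_nz_i$ and the same weights. Its second moment matrix tends to $\sigma I$. Apply Lemma 4 and Proposition 1.

For (b) and (c), suppose that $N\varepsilon\to0$ along a subsequence. Since $d\ge3$, we can choose $\Pi_n$ with $\Pi_nz_1=0$. These maps satisfy the hypotheses of (a). After a further extraction, $\Pi_n\to\Pi$.

(b) Let $H(y)=y_1^2-y_2^2$ and $g=H\circ\Pi$. Choose a disc containing all the projections of a neighbourhood of $\overline\Omega$. By Lemma 4 and Proposition 1(ii), the planar solutions $H_n$ on this disc with data $H$ converge uniformly to the harmonic function $H$.

The function $H_n\circ\Pi_n$ solves the graph equation in $\Omega$, and it differs from $g$ by $o(1)$ on $\Omega$ and its collar. Lemma 1(ii) gives $f_n\to g$ uniformly. But $\Delta g=0$, while $\Delta_1^Ng\ne0$ wherever $g\ne0$. By (1.1), $g$ is not $q$-harmonic in $\Omega$. This is a contradiction.

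(c) Take a non-zero, Lipschitz, compactly supported $U_0$ with values in $[0,1]$. Put
$$u_0^j(x)=\min\{1,\;U_0(\Pi x)+(|x|-j)^+\}.$$
For fixed $j$, we have $U_0\circ\Pi_n\le u_0^j+o(1)$ uniformly. Since $\beta=0$, part (a) and monotonicity give $U_0\circ\Pi\le u^j(\cdot,t)$ for all $t$, where $u^j$ is the limit with datum $u_0^j$.

The $u^j$ are uniformly equicontinuous, by the estimates in the proof of Proposition 1. By stability and uniqueness of viscosity solutions, they converge to the solution with datum $U_0\circ\Pi$. That solution vanishes in finite time, because cylinders over circles shrink to their axes. This is a contradiction. □

### 4.2 A matching construction

We use random sampling of the neighbourhood, as in [12]. Here the sample consists of opposite pairs and is shared by all vertices.

**Theorem 3** *Let $d\ge3$, let $\varepsilon\to0$, and let $N$ be even with $N\varepsilon/\log(1/\varepsilon)\to\infty$. There are stencils with $N$ neighbours and unit weights for which the conclusions of Proposition 1 hold with $\Sigma=I/d$ and $\gamma=1/(d-1)$. In particular, $p=1$ gives mean curvature flow, and every $q\in(1,2)$ arises from some $p\in(1,2)$.*

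**Proof of Theorem 3** Take $z_i=\varepsilon e_i$, where the $e_i$ are independent and uniform on the unit sphere. Then $\Sigma_n\to I/d$ in probability.

Fix $K\ge1$ and $\eta\in(0,1)$. Let $P(x)=\zeta\cdot x+\frac12Bx\cdot x$, with $K^{-1}\le|\zeta|\le K$ and $\|B\|\le K$. Put $\bar c=\Delta_1^NP(0)/(d-1)$. This is the average of $Be\cdot e$ over unit vectors $e\perp\zeta$.

For $c=\bar c\pm\eta$, count the votes above $c\varepsilon^2/2$ positively and those below it negatively. Almost surely, the $i$th pair contributes
$$X_i=2\operatorname{sign}(Be_i\cdot e_i-c)\,\mathbf 1\big\{|\zeta\cdot e_i|<\tfrac\varepsilon2|Be_i\cdot e_i-c|\big\}.$$
Integration across this thin band gives, uniformly in $P$,
$$\mathbb EX_i=\frac{c_d\,\varepsilon}{|\zeta|}(\bar c-c)+o(\varepsilon),\qquad\mathbb EX_i^2\le C\varepsilon,$$
with $c_d>0$. By Bernstein's inequality, both sums $\sum_iX_i$ have the sign of their expectation, except with probability at most $2e^{-c'N\varepsilon}$, where $c'=c'(d,K,\eta)>0$. Outside that event,
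$$|2\varepsilon^{-2}\Delta_{w,1}P(0)-\bar c|\le\eta.$$

Take a net of mesh $\eta\varepsilon$ in the parameters $(\zeta,B)$. Its size is polynomial in $1/\varepsilon$, so the bound holds on the whole net with probability tending to one. Replacing $P$ by a nearest point of the net changes the left-hand side by at most $2\eta+o(1)$.

A diagonal choice in $K$ and $\eta$ now gives deterministic stencils for which the error tends to zero uniformly for every $K$. By Taylor's formula, they are weakly consistent, with $\varphi_n=\varphi$. The statement about $q$ follows from (2.4). □

### 4.3 An example on a voxel grid

Let $d=3$ and $p=1$. Join $x$ to all $x+hv$ with $v\in\mathbb Z^3$ and $0<|v|\le R$, using unit weights. Assume $R\to\infty$ and $hR^3\to0$. Projection along a fixed integer vector maps the window to $O(R^2)$ points, so Theorem 2(a) applies.

Consequently, if a bounded datum is at least $c$ on a solid circular cylinder with a rational direction, then $\liminf u_n\ge c$ on the axis at all times. This follows by comparison with a continuous cylindrical datum. The same holds with the inequalities reversed.

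Let $Q(x)=x_1^2+x_2^2-x_3^2$, and let $u_0$ be the indicator of $\{Q<1\}$.

- If $Q(x)>1$, then $Q\ge Q(x)$ on the line through $x$ with direction $(-x_2,x_1,0)$.
- If $Q(x)<1$, write $x=(r,0,s)$ after a rotation about the vertical axis, and choose $a$ with $|r\cosh a-s\sinh a|<1$. On the line through $x$ with direction $(\sinh a,0,\cosh a)$, the maximum of $Q$ is $(r\cosh a-s\sinh a)^2<1$.

In both cases $Q$ is non-zero on the direction vector. The strict inequality with $1$ therefore survives small changes of the point and the direction, and we obtain a cylinder with a rational direction. Hence $u_n(x,t)\to u_0(x)$ for every $t$ and every $x$ with $Q(x)\ne1$. The one-sheeted hyperboloid stays fixed in the limit, although it is not a minimal surface.

## 5 Conclusion

We have studied how far the graph game $p$-Laplacian agrees with its continuous model for $1\le p<2$. On planar window graphs with unit weights, $R\to\infty$ and $hR^3\to0$, the curvature term is multiplied by $9/\pi^2$, whatever the symmetric convex shape of the window. In dimension $d\ge3$, translation-invariant graphs with a consistent mean need order $1/\varepsilon$ neighbours, and no choice of weights lowers this order.

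We have not identified the planar limit when $hR^3$ has a finite positive limit. We also do not know whether the logarithm in Theorem 3 is needed.

## References

[1] BARLES, G. & GEORGELIN, C. (1995) A simple proof of convergence for an approximation scheme for computing motions by mean curvature. *SIAM J. Numer. Anal.* **32**, 484–500.

[2] BARLES, G. & SOUGANIDIS, P. E. (1991) Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* **4**, 271–283.

[3] CHATTERJEE, S. & SOUGANIDIS, P. E. (2021) Convergence of deterministic growth models. arXiv:2108.00538.

[4] ELMOATAZ, A., DESQUESNES, X. & TOUTAIN, M. (2017) On the game $p$-Laplacian on weighted graphs with applications in image processing and data clustering. *European J. Appl. Math.* **28**, 922–948.

[5] EVANS, L. C. (1989) The perturbed test function method for viscosity solutions of nonlinear PDE. *Proc. Roy. Soc. Edinburgh Sect. A* **111**, 359–375.

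[6] GIGA, Y., GOTO, S., ISHII, H. & SATO, M.-H. (1991) Comparison principle and convexity preserving properties for singular degenerate parabolic equations on unbounded domains. *Indiana Univ. Math. J.* **40**, 443–470.

[7] GUICHARD, F. & MOREL, J.-M. (1997) Partial differential equations and image iterative filtering. In: *The State of the Art in Numerical Analysis*, Oxford University Press.

[8] HARDY, G. H. & WRIGHT, E. M. (1979) *An Introduction to the Theory of Numbers*, 5th ed., Oxford University Press.

[9] ISHII, H., PIRES, G. E. & SOUGANIDIS, P. E. (1999) Threshold dynamics type approximation schemes for propagating fronts. *J. Math. Soc. Japan* **51**, 267–308.

[10] JUUTINEN, P., LINDQVIST, P. & MANFREDI, J. J. (2001) On the equivalence of viscosity solutions and weak solutions for a quasi-linear equation. *SIAM J. Math. Anal.* **33**, 699–717.

[11] KRÄMER, F. & LAUX, T. (2026) Strong convergence of continuous median filter scheme. arXiv:2610.08484.

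[12] LAUX, T. & ULLRICH, A. (2024) Median filter method for mean curvature flow using a random Jacobi algorithm. arXiv:2410.07776.

[13] MISIATS, O. & YIP, N. K. (2016) Convergence of space-time discrete threshold dynamics to anisotropic motion by mean curvature. *Discrete Contin. Dyn. Syst.* **36**, 6379–6411.

[14] MORFE, P. S. & SOUGANIDIS, P. E. (2021) Comparison principles for second-order elliptic/parabolic equations with discontinuities in the gradient compatible with Finsler norms. arXiv:2110.09377.

[15] OBERMAN, A. M. (2004) A convergent monotone difference scheme for motion of level sets by mean curvature. *Numer. Math.* **99**, 365–379.

[16] OBERMAN, A. M. (2013) Finite difference methods for the infinity Laplace and $p$-Laplace equations. *J. Comput. Appl. Math.* **254**, 65–80.

[17] RUDD, M. (2015) Statistical exponential formulas for homogeneous diffusion. *Commun. Pure Appl. Anal.* **14**, 269–284.
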